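# Directional Neural Collapse Lets a Linear Probe Be Certified Before It Can Be Learned

Claude

*Autonomous unpublished manuscript*

## Abstract

Small directional CDNV guarantees that a frozen representation has an accurate linear probe. But directional CDNV is a population quantity, so the guarantee has to be verified from data. We determine how much data this takes. Consider binary tasks with features in the unit ball and class means at squared distance at least $2/V$, so that the classical CDNV is at most $V$. Given $m\le V$ shots per class and $u$ unlabeled examples, we seek an upper confidence bound on the linear-probe error that is valid for every task and small on every directionally collapsed task. We prove that one exists if and only if $m^2\min\{m+u,V\}^3\gtrsim V^4$. The threshold is $V^{4/5}$ shots without unlabeled data, and falls to $V^{1/2}$ as unlabeled data are added. Learning an accurate classifier takes order $V$ shots, and verifying the directional CDNV itself takes at least order $V^2$ examples. Without unlabeled data, the best possible finite-shot term of a certificate has order $V^2/m^{5/2}$ for $V^{4/5}\le m\le V^{1-\eta}$ and any fixed $\eta>0$. The bounds contain no logarithmic factors and do not depend on the feature dimension.

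## 1 Introduction

A self-supervised encoder is commonly judged by the accuracy of a linear probe (LP) on its frozen features. Luthra, Salunkhe and Galanti [1] trace this accuracy to the *directional* class-distance-normalized variance (CDNV) $\tilde V$, which counts only the variance along the axis joining two class means. In their experiments $\tilde V$ becomes small during pretraining, while the classical CDNV $V$ stays large. They bound the $m$-shot error of the nearest-class-centroid (NCC) rule, and hence the error of the best linear probe, by roughly $4\tilde V+O(V^2/m)$. They use this bound as a certificate of transfer.

The inputs to that certificate are population moments of the downstream task. A user who has only a few labels does not know them. This raises the question studied here:

> ***How much data does it take to verify that a directionally collapsed representation has an accurate linear probe?***

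There are two obvious approaches. One is to estimate $\tilde V$ and apply the bound, which needs at least order $V^2$ examples. The other is to train a classifier and test it on held-out data, which needs order $V$ shots. We show that both are polynomially suboptimal, and we find the limit of all possible improvements.

### 1.1 Contributions

- **A lower bound for every certificate.** If $m^2\min\{m+u,V\}^3\le cV^4$, no procedure can reliably tell perfectly collapsed tasks from tasks with Bayes error $2/5$ (Theorem 4.1).

- **A certificate that matches it.** An explicit statistic, computed with one regularized matrix inverse, succeeds a constant factor above this threshold. Its validity requires only that the features lie in the unit ball. Without unlabeled data it has size $O(\tilde V+V^2/m^{5/2})$, and both exponents are optimal (Theorem 4.2).

- **The role of the decision axis.** The polynomial saving disappears if the collapse is along an arbitrary axis. It also disappears if one asks to certify the centroid rule rather than the best probe (Proposition 4.3).

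## 2 Related Work

**Geometric guarantees for transfer.** CDNV was introduced in [2] and its directional form in [3]. The bounds of [1] have the optimal constant in front of $\tilde V$ for NCC. For whitened features, [4] obtains a finite-shot term of order $V/m$. These works bound the error in terms of population geometry. They do not address the cost of establishing such a bound from a sample.

**Estimating learnability.** Dicker [5] and Kong and Valiant [6] showed that the quality of the best linear predictor can sometimes be estimated before the predictor can be learned. For isotropic data in dimension $D$, order $\sqrt D$ samples suffice, and the $V^{1/2}$ endpoint of our trade-off is the counterpart of this fact. For unknown covariance, [6] assumes a linear image of independent coordinates with a controlled spectrum. Its classification results assume a Gaussian logistic model.

**Testing halfspaces.** Distribution-free testing of halfspaces needs $\Omega(D/\log D)$ samples [7], and was recently shown to be as hard as learning [8]. Like testable learning [9], we require soundness for all distributions and success on a benign family. The closest lower bound we know is due to Chen, Ferreira Pinto, Harms and Servedio [10]. It gives $\Omega(D^{2/3})$ for halfspace testers that target the standard Gaussian and must stay sound for nearly isotropic Gaussians. Our benign family instead allows arbitrary nuisance covariance. To our knowledge, the exponent $4/5$ and the trade-off with unlabeled data are new.

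**Borrowed tools.** The certificate uses a ridge discriminant direction [11], products of independent estimates to remove bias, as in [6], and a standard leave-one-out argument for ridge regression [12, 13]. The lower bounds use Le Cam's method with moment matching. Proposition 4.3(ii) adapts the support-size arguments of [14, 7] and serves only as a comparison.

## 3 Problem Setup

A *task* is the law of a pair $(z,y)$. The label $y$ is uniform on $\{\pm1\}$, and the frozen feature $z\in\mathbb R^D$ satisfies $\|z\|\le1$. The dimension $D$ is arbitrary. Let $\mu_\pm$ and $\Sigma_\pm$ be the class means and covariances, and put
$$\Delta=\mu_+-\mu_-,\qquad d=\|\Delta\|,\qquad \Sigma=\Sigma_++\Sigma_- .$$
The classical CDNV is $\operatorname{tr}\Sigma/d^2$. The directional CDNV, averaged over the two classes, is $\tilde V=\Delta^\top\Sigma\Delta/(2d^4)$. We write $\mathrm{err}^{\rm LP}$ for the infimum of the population error over affine classifiers.

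**Collapsed tasks.** Let
$$\mathcal P(t,V)=\{\text{tasks with }\tilde V\le t\text{ and }d^2\ge 2/V\}.$$
Every such task has CDNV at most $V$. For centered unit-norm features the CDNV equals $2/d^2-\frac12$, so the condition on $d$ is essentially a bound on the CDNV.

**Certificates.** The data are $m$ examples from each class and $u\ge0$ unlabeled examples, all independent. A *certificate* is a possibly randomized statistic $U$, defined in every dimension, such that
$$\Pr(U\ge \mathrm{err}^{\rm LP})\ge0.9\quad\text{for every task.}$$
It may be tuned to $t$ and $V$, but it must remain valid outside $\mathcal P(t,V)$.

Let $\mathrm{cert}_{m,u}(t,V)$ be the infimum of all $r$ for which some certificate satisfies $\Pr(U\le r)\ge0.9$ on every task in $\mathcal P(t,V)$. This is the smallest error level that can be verified on all collapsed tasks.

Unless stated otherwise, $V\ge52$, $0\le t\le1$ and $1\le m\le V$. We put
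$$n=\min\{m+u,V\},\qquad \rho=\frac{V^2}{m\,n^{3/2}},$$
and note that $\rho\ge\sqrt V/m\ge V^{-1/2}$. The letters $c,C$ denote positive constants that depend only on their subscripts and may change between lines.

## 4 Theoretical Analysis

### 4.1 Background

On $\mathcal P(t,V)$, the main theorem of [1] gives NCC error at most $4t+O(V^2/m)$ for $m\ge V$. Testing NCC on held-out data therefore yields a useful certificate from order $V^2$ shots. When $t=0$, the classes lie on parallel hyperplanes at distance $d$, and the classical perceptron bound reduces this to order $V$.

No learner does better. Let $k=\lfloor2V\rfloor$, draw signs $\tau_1,\dots,\tau_k$ uniformly, and consider the task
$$z=y\,\tau_je_j,\qquad j\text{ uniform in }[k].\tag{1}$$
Here $d^2=4/k$ and $\Delta^\top z=2y/k$, so the task lies in $\mathcal P(0,V)$. The data say nothing about $\tau_j$ unless a labeled example has index $j$. Hence every learner has average error at least $\frac12-\frac mV$, whatever the value of $u$. A certificate that uses $o(V)$ shots must therefore vouch for a classifier that it cannot produce.

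### 4.2 Results

**Theorem 4.1 (Certification threshold).** *For every $u\ge0$,*
$$c\min\{1,\;t+\rho^2\}\;\le\;\mathrm{cert}_{m,u}(t,V)\;\le\;C\,(t+\rho^{2/7}).$$
*Moreover, $\mathrm{cert}_{m,u}(0,V)\ge2/5$ whenever $\rho\ge C$.*

Fix a target error below $2/5$ and a sufficiently small $t$. Up to constant factors, the theorem gives the following shot counts as necessary and sufficient for large $V$.

| Unlabeled examples | Shots to certify |
|---|---|
| $u\le V^{4/5}$ | $V^{4/5}$ |
| $V^{4/5}\le u\le V$ | $V^2/u^{3/2}$ |
| $u\ge V$ | $V^{1/2}$ |

In the setting of [1], the downstream procedure sees only the labeled examples. There we also determine the rate.

**Theorem 4.2 (Optimal finite-shot term).** *We have*
$$\mathrm{cert}_{m,0}(t,V)\le C\Big(t+\frac{V^2}{m^{5/2}}\Big).$$
*For every $\eta\in(0,1)$ and $m\le V^{1-\eta}$,*
$$\mathrm{cert}_{m,0}(t,V)\ge c_\eta\min\Big\{1,\;t+\frac{V^2}{m^{5/2}}\Big\}.$$

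The next two paragraphs give the ideas. The proofs are in Appendices A and B.

**The certificate.** One batch of about $n$ examples defines a ridge matrix $A$ that damps the large nuisance directions. The unknown vector $A\Delta$ is still a good probe. Two independent estimates of $\Delta$ give two very noisy versions of its score on each fresh example. Averaging their products estimates the spread of the true scores with noise of order $\rho$. The fresh batch can miss rare examples with huge scores, so we certify a Huber loss, which is enough to bound the error.

**Optimality of the exponent.** The hard tasks consist of about $n$ orthogonal blocks, so that a typical block receives $O(1)$ examples. Each block hides two independent binary factors of energy $\theta^2\asymp n/V$ in nuisance noise, as in the factor model of [1]. The label is either the first factor or an $\varepsilon$-noisy copy of the second.

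The second factor is scaled so that both labelings have the same mean gap. The two cases then differ only at order $\varepsilon\theta^4$, and only in blocks with at least two labeled examples. There are $O(m^2/n)$ such blocks on average, so the available information is about $(m^2/n)\varepsilon^2\theta^8\asymp\varepsilon^2/\rho^2$.

### 4.3 The role of the decision axis

The certificate relies on collapse along $\Delta$, yet it vouches for a different direction, $A\Delta$. Both features are needed.

**Proposition 4.3.** *Here $m\ge1$ is arbitrary.*

*(i) Let $2m+u\le V^2/64$. Suppose a statistic bounds the error of NCC with exact centroids from above, with probability $0.9$ on every task. Then it is at least $2/5$, with probability at least $0.4$, on some task in $\mathcal P(0,V)$.*

*(ii) Let $J\ge2$ be an integer and $2m+u\le c_JV^{J/(J+1)}$. Consider tasks for which $w^\top z=y\theta$ almost surely, for some unit vector $w$ and some $\theta\ge(2V)^{-1/2}$. Every certificate is at least $2/5$, with probability at least $0.4$, on one of these tasks.*

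By Chebyshev's inequality, part (i) applies to any upper confidence bound on $4\tilde V$. The tasks in part (ii) are perfectly collapsed along $w$, with a gap of at least $\sqrt{2/V}$. They differ from those in $\mathcal P(0,V)$ only in that $w$ need not be parallel to $\Delta$.

**Scope.** The results concern binary tasks with bounded features, and the constants are not optimized. The threshold is sharp for every $u$. The dependence on the target error is determined only in the range of Theorem 4.2.

## Impact Statement

This paper is mathematical and reports no experiments. Its certificates show that an accurate probe exists. They should not be read as guarantees for a classifier trained on the same small sample.

## References

1. A. Luthra, Y. Salunkhe, T. Galanti. Directional neural collapse explains few-shot transfer in self-supervised learning. arXiv:2603.03530, 2026.
2. T. Galanti, A. György, M. Hutter. On the role of neural collapse in transfer learning. ICLR, 2022.
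3. A. Luthra, T. Yang, T. Galanti. Self-supervised contrastive learning is approximately supervised contrastive learning. arXiv:2506.04411, 2025.
4. A. Luthra, L. Bryant, T. Zhu, T. Galanti. Which tasks survive self-supervised learning? arXiv:2609.38393, 2026.
5. L. Dicker. Variance estimation in high-dimensional linear models. Biometrika, 2014.
6. W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. NeurIPS, 2018.
7. E. Blais, R. Ferreira Pinto Jr., N. Harms. VC dimension and distribution-free sample-based testing. STOC, 2021.
8. X. Chen, R. Ferreira Pinto Jr., N. Harms, S. Patel, R. Servedio. Distribution-free halfspace testing with samples. arXiv:2608.11346, 2026.
9. R. Rubinfeld, A. Vasilyan. Testing distributional assumptions of learning algorithms. STOC, 2023.
10. X. Chen, R. Ferreira Pinto Jr., N. Harms, R. Servedio. Distribution-robust halfspace testing. arXiv:2611.27062, 2026.
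11. J. Friedman. Regularized discriminant analysis. JASA, 1989.
12. T. Zhang. Leave-one-out bounds for kernel methods. Neural Computation, 2003.
13. J. Mourtada, L. Rosasco. An elementary analysis of ridge regression with random design. Comptes Rendus Mathématique, 2022.
14. S. Raskhodnikova, D. Ron, A. Shpilka, A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. SIAM J. Computing, 2009.
15. T. W. Anderson. *An Introduction to Multivariate Statistical Analysis*, 3rd ed. Wiley, 2003.

## A Proofs of the Upper Bounds

We treat the cases with and without unlabeled data together. A *pair* $(z,z')$ is drawn in one of two ways, indexed by $\pi=\Pr(y\ne y')$:

- For $\pi=0$, take two independent examples from one uniformly random class.
- For $\pi=\frac12$, take two independent unlabeled examples.

Put $\xi=(z-z')/2$ and $S=\mathbb E\,\xi\xi^\top$. Then $\|\xi\|\le1$ and $4S=\Sigma+\pi\Delta\Delta^\top$.

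Fix integers $1\le\ell\le N\le V$ and a number $\gamma\in(0,1]$. Set
$$\lambda=\frac1{\gamma N},\qquad\kappa=\frac{V^2\lambda^{3/2}}{\ell},\qquad\omega=\kappa+\sqrt{\pi\kappa}.$$
Since $\lambda\ge1/N\ge1/V$,
$$\frac1N\le\frac1\ell\le\frac{\sqrt V}{\ell}\le\frac{V\sqrt\lambda}{\ell}\le\kappa.\tag{2}$$

Take copies $\xi_1,\dots,\xi_{2N}$ of $\xi$. Also take two empirical mean differences $\hat\Delta_1,\hat\Delta_2$, each from $\ell$ shots per class. All of these are independent. Define
$$A=\Big(I+\gamma\sum_{s\le N}\xi_s\xi_s^\top\Big)^{-1},\qquad \hat S=\frac1N\sum_{s>N}\xi_s\xi_s^\top,$$
$$\hat g=\hat\Delta_1^\top A\hat\Delta_2,\qquad\hat T=4\hat\Delta_1^\top A\hat SA\hat\Delta_2 .$$
If $\kappa>\kappa_0$ or $\hat g<1/(1000V)$, output $U=1$. Otherwise output
$$U=16F+C_1\omega,\qquad\text{where } F=\big(\hat T/\hat g^2-\pi\big)_+ .$$

**Proposition A.1 (Certificate with tunable parameters).** *For suitable absolute constants $\kappa_0$ and $C_1$, the statistic $U$ is a certificate. On $\mathcal P(t,V)$ it satisfies $U\le C(t+\pi\gamma+\omega)$ with probability at least $0.9$.*

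Write $B=S^{1/2}AS^{1/2}$ and $g=\Delta^\top A\Delta$. When $\Delta\ne0$, also write $v=A\Delta/g$ and $\sigma^2=v^\top\Sigma v$. We first show that $A$ flattens the spectrum and preserves collapse.

**Lemma A.2.** *For every task and $k=1,2,3$, we have $\mathbb E\operatorname{tr}B^{k+1}\le(6\lambda)^k$.*

*Proof.* Let $A_s,B_s$ be the matrices built from the first $s$ terms of an infinite i.i.d. sequence of copies of $\xi$. By the Sherman–Morrison formula,
$$A_s-A_{s+1}=\frac{\gamma A_s\xi_{s+1}\xi_{s+1}^\top A_s}{1+\gamma\xi_{s+1}^\top A_s\xi_{s+1}}.$$
The denominator is at most $2$. Hence $0\preceq B_{s+1}\preceq B_s$ and $\mathbb E[B_s-B_{s+1}\mid A_s]\succeq\frac\gamma2B_s^2$.

If $x$ is a unit eigenvector of $B_{s+1}$ with eigenvalue $\beta$, Jensen's inequality gives $x^\top B_s^{k-1}x\ge(x^\top B_sx)^{k-1}\ge\beta^{k-1}$. Therefore $\operatorname{tr}B_{s+1}^k\le\operatorname{tr}(B_s^{k-1}B_{s+1})$. With $a_k(s)=\mathbb E\operatorname{tr}B_s^k$, it follows for all $k\ge1$ that
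$$a_k(s)-a_k(s+1)\ge\tfrac\gamma2\,a_{k+1}(s).$$

In particular, each $a_k$ is nonincreasing. Let $j=\lfloor N/3\rfloor$ and sum over $(k-1)j\le s\le kj$. There are at least $N/3$ terms, so $a_{k+1}(kj)\le6\lambda\,a_k((k-1)j)$. Since $a_1(0)=\operatorname{tr}S\le1$ and $3j\le N$, the claim follows. ∎

**Lemma A.3.** *On $\mathcal P(t,V)$, we have $\mathbb E[1/g]\le2V$ and $\mathbb E\sigma^2\le8t+3\pi\gamma$.*

*Proof.* The vector $v$ minimizes $w^\top A^{-1}w=\|w\|^2+\gamma\sum_{s\le N}(\xi_s^\top w)^2$ subject to $w^\top\Delta=1$, and the minimum is $1/g$. The feasible vector $v_0=\Delta/d^2$ has $4v_0^\top Sv_0\le2t+\pi$. Comparing with $v_0$ gives $\mathbb E[1/g]\le V/2+N(2t+\pi)/4\le2V$.

Let $v'$ be the minimizer after the term for $\xi=\xi_{N+1}$ is added, and put $\beta=v-v'$. Since $\beta\perp\Delta$, the two optimality conditions give
$$\gamma(\xi^\top v')(\xi^\top\beta)=\beta^\top A^{-1}\beta\ge(\xi^\top\beta)^2 .$$
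Thus $|\xi^\top v|\le(1+\gamma)|\xi^\top v'|$.

As $v_0$ is the shortest feasible vector, $\sum_{s\le N+1}(\xi_s^\top v')^2\le\sum_{s\le N+1}(\xi_s^\top v_0)^2$. By exchangeability, $\mathbb E(\xi^\top v')^2\le v_0^\top Sv_0$. Hence
$$\mathbb E\sigma^2+\pi=4\,\mathbb E(\xi^\top v)^2\le(1+\gamma)^2(2t+\pi)\le8t+\pi+3\pi\gamma.\qquad∎$$

*Proof of Proposition A.1.* The case $\kappa>\kappa_0$ is trivial, so let $\kappa\le\kappa_0$. The constants $C$ in the estimates below do not depend on $\kappa_0$. We choose them so that the finitely many uses of Markov's and Chebyshev's inequalities behind (3)–(6) succeed together with probability at least $0.95$. We work on that event.

**Estimation errors.** For a fixed $Q\succeq0$, put $Z_Q=\|Q^{1/2}SQ^{1/2}\|_F$. The product $\hat\Delta_1^\top Q\hat\Delta_2$ has mean $\Delta^\top Q\Delta$ and variance
$$\frac{2\Delta^\top Q\Sigma Q\Delta}{\ell}+\frac{\operatorname{tr}[(Q\Sigma)^2]}{\ell^2}.$$
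Since $\Sigma\preceq4S$, the two terms are at most $8(\Delta^\top Q\Delta)Z_Q/\ell$ and $16Z_Q^2/\ell^2$.

First take $Q=A$. Lemma A.2 gives $\mathbb EZ_A^2\le6\lambda$, so by (2),
$$|\hat g-g|\le C\Big(\sqrt{g\sqrt\lambda/\ell}+\sqrt\lambda/\ell\Big)\le\frac g2+\frac{C\kappa}V.\tag{3}$$
For small $\kappa_0$, this has two consequences:

- If $\hat g\ge1/(1000V)$, then $g\ge1/(2000V)$.
- If $g\ge1/(200V)$, then $\hat g\ge1/(1000V)$.

Suppose from now on that $g\ge1/(2000V)$. The first variance term equals $2g^2\sigma^2/\ell$, so we also have
$$|\hat g/g-1|\le C\big(\sigma/\sqrt\ell+\kappa\big).\tag{4}$$

Next take $Q=A\hat SA$. By Cauchy–Schwarz and $\xi^\top A\xi\le1$, we have $(\xi^\top ASA\xi)^2\le\xi^\top ASASA\xi$. Expanding $Z_Q^2=\operatorname{tr}[(\hat SASA)^2]$ into terms with distinct and equal indices gives
$$\mathbb E[Z_Q^2\mid A]\le\operatorname{tr}B^4+\frac1N\operatorname{tr}B^3 .$$
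So $\mathbb EZ_Q^2\le C\lambda^3$ by Lemma A.2, and on our event $Z_Q/(\ell g^2)\le C\kappa$. Put $X=4v^\top\hat Sv$ and $\hat X=\hat T/g^2$. The variance bound gives
$$|\hat X-X|\le C\big(\sqrt{\kappa X}+\kappa\big)\le\tfrac13(X-\pi)_++C\omega.\tag{5}$$

**From scores to classification error.** Condition on $A$. For a fresh pair, let
$$h=\tfrac12(y-y'),\qquad e=v^\top(z-\mu_y),\qquad e'=v^\top(z'-\mu_{y'}),\qquad r=e-e'.$$
Then $2v^\top\xi=h+r$, with $\mathbb Eh^2=\pi$, $\mathbb E[r\mid h]=0$ and $\mathbb Er^2=\sigma^2$.

Let $\phi$ be the Huber function, equal to $r^2$ for $|r|\le1$ and to $2|r|-1$ otherwise. Put $L=\mathbb E\phi(r)$. The variable $X$ is an average of $N$ independent copies of $h^2+2hr+r^2$.

For a lower bound on $X$, replace $r^2$ by $\phi(r)\le\min\{r^2,2|r|\}$. The resulting summand has mean $\pi+L$ and standard deviation at most $\sqrt\pi+4\sigma$. For an upper bound, apply Chebyshev's inequality to the average of $h^2+2hr$ and Markov's inequality to that of $r^2$. This gives
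$$L-C\frac{\sqrt\pi+\sigma}{\sqrt N}\;\le\; X-\pi\;\le\; C\sigma^2+C\frac{\sqrt\pi+\sigma}{\sqrt N}.\tag{6}$$

The affine rule $\operatorname{sign}\big(v^\top(z-\frac{\mu_++\mu_-}2)\big)=\operatorname{sign}(y/2+e)$ errs only if $|e|\ge\frac12$. Since $\mathbb E[e'\mid z,y,y']=0$, Jensen's inequality yields
$$\mathrm{err}^{\rm LP}\le4\,\mathbb E\phi(e)\le4L.\tag{7}$$

**Validity.** If $\hat g<1/(1000V)$ or $F\ge1$, then $U\ge1$ and there is nothing to prove. Otherwise (4)–(7) apply.

We have $|r|\le4\|v\|\le4/\sqrt g\le C\sqrt V$ and $r^2\le\max\{1,|r|\}\phi(r)$. So $\sigma^2\le C\sqrt VL$, and (2) gives
$$\sigma/\sqrt N\le\sigma/\sqrt\ell\le C\sqrt{\kappa L}.$$
Now (6) implies $X-\pi\ge\frac34L-C\omega$. The map $x\mapsto x-x_+/3$ is increasing and $1$-Lipschitz, so (5) implies $\hat X-\pi\ge L/2-C\omega$. For small $\kappa_0$, (4) implies $(\hat g/g)^2\le1+L/8+C\kappa$. Therefore
$$\pi+\tfrac12L-C\omega\le\hat X\le(\pi+F)(\hat g/g)^2\le\pi+F+\tfrac3{16}L+C\kappa .$$
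Hence $4L\le16F+C_1\omega$ for a large enough $C_1$. By (7), $U\ge\mathrm{err}^{\rm LP}$.

**Size on collapsed tasks.** By Lemma A.3, outside a further event of probability $0.02$ we have $g\ge1/(200V)$ and $\sigma^2\le C(t+\pi\gamma)\le C$. Then $\hat g\ge1/(1000V)$. For small $\kappa_0$, (2) and (4) give $|\hat g/g-1|\le\min\{\frac12,C(\sigma^2+\kappa)\}$. Also, (5) and (6) give $\hat X\le\pi+C(\sigma^2+\omega)$. Thus $F\le C(\sigma^2+\omega)$, as required. ∎

*Proof of the upper bounds in Theorems 4.1 and 4.2.* If $\rho>1$, use $U=1$. Otherwise $m\ge\sqrt V>6$, and we put $\ell=\lfloor m/6\rfloor$.

If $u<m$, take $\pi=0$, $\gamma=1$ and $N=\ell$. This uses at most $2\ell+4N\le m$ shots per class. Since $n\le2m$, we have $\omega=\kappa\le CV^2/m^{5/2}\le C\rho$. This proves the upper bound of Theorem 4.2 and this case of Theorem 4.1.

If $u\ge m$, take $\pi=\frac12$, $N=\lfloor\min\{u,V\}/4\rfloor\ge n/16$ and $\gamma=\rho^{2/7}$. Then $\kappa\le C\rho\gamma^{-3/2}=C\rho^{4/7}$, so $\gamma+\omega\le C\rho^{2/7}$. ∎

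## B Optimality of the Exponents

We use Le Cam's argument in the following form. Take one prior on $\mathcal P(0,V)$ and another on tasks with $\mathrm{err}^{\rm LP}\ge\varepsilon$. Suppose that the two laws of the data are within total variation $\frac12$. Every certificate has $\Pr(U\ge\varepsilon)\ge0.9$ under the second prior, and hence $\Pr(U\ge\varepsilon)\ge0.4$ under the first. So $\mathrm{cert}_{m,u}(0,V)\ge\varepsilon$.

Write $H^2(p_0,p_1)=\int(\sqrt{p_0}-\sqrt{p_1})^2$. Total variation is at most $H$. Moreover, $H^2$ is subadditive over products and does not increase under a common randomized map.

### B.1 A single block

Fix integers $a\ge4$ and $q\ge2$, and put $D_q=q+2a+1$. Let $\mathcal N_q$ be the law on the unit ball of $\mathbb R^{D_q}$ with density proportional to $(1-\|\nu\|^2)^a$. Let $W$ be the Gram matrix of $q$ independent draws from $\mathcal N_q$.

Fix a set $\mathcal I\subseteq[q]$, labels $(y_i)_{i\in\mathcal I}$, and numbers $x>0$ and $\varepsilon\in[0,\frac25]$. Define two laws of $(s,s')\in\{\pm1\}^q\times\{\pm1\}^q$. Under each law the coordinates are independent, and they are uniform with the following exceptions:

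- Under $Q_0$, $s_i=y_i$ for $i\in\mathcal I$.
- Under $Q_1^\varepsilon$, $s'_i=y_i$ with probability $1-\varepsilon$ for $i\in\mathcal I$.

Put
$$E_{x,\varepsilon}=x\big(ss^\top+(1-2\varepsilon)^{-2}s's'^\top\big).$$
Let $p_0$ and $p_1$ be the densities of $W+E_{x,\varepsilon}$ under the two laws, with $W$ independent of the signs.

**Lemma B.1.** *If $|\mathcal I|\le1$, then $p_0=p_1$. In general,*
$$H^2(p_0,p_1)\le C_a^{\,q}\,(\varepsilon^2x^4+\varepsilon x^a).$$

*Proof.* Multiplying $s$ and $s'$ by independent uniform signs does not change $E_{x,\varepsilon}$. If $|\mathcal I|\le1$, it makes $(s,s')$ uniform under both laws. This proves the first claim.

**The noise density.** If a $q\times D$ matrix $Y$ with $D\ge q$ has density $f(YY^\top)$, then $G=YY^\top$ has density proportional to $(\det G)^{(D-q-1)/2}f(G)$ [15, §13.3]. So $W$ has density
$$p(G)\propto\Big[\det G\,\prod_i(1-G_{ii})\Big]^a\quad\text{on }\ \Omega=\{G\succ0:\ G_{ii}<1\text{ for all }i\}.$$
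Extended by zero, $p$ is continuously differentiable. On $\Omega$ define
$$\Lambda(G)=\operatorname{tr}G^{-1}+\sum_i(1-G_{ii})^{-1}.$$

The variable $1-W_{ii}$ has law $\mathrm{Beta}(a+1,D_q/2)$. So does $1/(W^{-1})_{ii}$. Indeed, it is the squared norm of the projection of the $i$th draw onto the orthogonal complement of the others, which has dimension $2a+2$. The moment of order $-a$ of this law is $\prod_{j=1}^a(D_q/2+j)/j\le D_q^a$. By Minkowski's inequality,
$$\big(\mathbb E\Lambda(W)^4\big)^{1/4}\le\big(\mathbb E\Lambda(W)^a\big)^{1/a}\le2qD_q.\tag{8}$$

For $G\in\Omega$, consider the polynomial
$$R_G(E)=\Big[\det(I-G^{-1}E)\prod_i\Big(1+\frac{E_{ii}}{1-G_{ii}}\Big)\Big]^a .$$
The nuclear norm of $G^{-1}E$ is at most $\|E\|\operatorname{tr}G^{-1}$. Hence the bracket is a product $\prod_j(1+\zeta_j)$ with $\sum_j|\zeta_j|\le\Lambda(G)\|E\|$. The $\zeta_j$ are real when $E$ is real symmetric. We use three facts.

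- **(a)** For complex $E$, $|R_G(E)|\le\exp(a\Lambda(G)\|E\|)$.
- **(b)** Let $E$ be real symmetric with $\Lambda(G)\|E\|\le\frac12$. Then $G-E\succeq G/2$ and $1-(G-E)_{ii}\ge(1-G_{ii})/2$. So $G-E\in\Omega$, $\Lambda(G-E)\le2\Lambda(G)$, and $p(G-E)=p(G)R_G(E)\ge2^{-a}p(G)$.
- **(c)** The derivative of $p$ at $G$ in a symmetric direction $E$ has modulus at most $a\Lambda(G)\|E\|\,p(G)$.

Put $\delta=26qx$, so that $\|E_{x,\varepsilon'}\|\le\delta$ for all $\varepsilon'\in[0,\frac25]$. Let $\mathcal G=\{G\in\Omega:\delta\Lambda(G)\le\frac12\}$.

**Inside $\mathcal G$.** Fix $G\in\mathcal G$. By (b), $p_1(G)-p_0(G)=p(G)f(x,\varepsilon)$, where
$$f(x',\varepsilon')=\sum_{s,s'}\big(Q_1^{\varepsilon'}-Q_0\big)(s,s')\,R_G(E_{x',\varepsilon'}).$$
The weights are polynomials in $\varepsilon'$, so $f$ is holomorphic for complex $x'$ and $|\varepsilon'|<\frac12$. It vanishes in three ways.

1. $f(x',0)=0$, by exchanging $s$ and $s'$.
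2. $f(0,\varepsilon')=0$, since both sets of weights sum to one.
3. $\partial_{x'}f(0,\varepsilon')=0$, since $E_{1,\varepsilon'}$ has the same mean under both laws. Its diagonal is deterministic. Its $(i,j)$ entry for $i\ne j$ has mean $y_iy_j$ if $i,j\in\mathcal I$, and mean zero otherwise.

Therefore $f/(x'^2\varepsilon')$ is holomorphic. On the torus $|x'|=1/(26q\Lambda(G))$, $|\varepsilon'|=\frac25$, fact (a) gives $|f|\le e^a(1+(9/5)^q)$. The maximum principle yields $|f(x,\varepsilon)|\le C_a^q\,\varepsilon\,(\delta\Lambda(G))^2$. Since $p_0\ge2^{-a}p$ on $\mathcal G$, (8) gives
$$\int_{\mathcal G}(\sqrt{p_0}-\sqrt{p_1})^2\le\int_{\mathcal G}\frac{(p_1-p_0)^2}{p_0}\le C_a^q\,\varepsilon^2x^4 .$$

**Outside $\mathcal G$.** The function
$$\varepsilon'\mapsto\sum_{s,s'}(Q_1^{\varepsilon'}-Q_0)(s,s')\,p(G-E_{x,\varepsilon'})$$
equals $0$ at $\varepsilon'=0$ and $p_1(G)-p_0(G)$ at $\varepsilon'=\varepsilon$. We bound its derivative using (c) and
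$$\sum|\partial_{\varepsilon'}Q_1^{\varepsilon'}|\le2q,\qquad\sum|Q_1^{\varepsilon'}-Q_0|\le2,\qquad\|\partial_{\varepsilon'}E_{x,\varepsilon'}\|\le20\delta .$$
If $G\notin\mathcal G$ and $G'=G-E_{x,\varepsilon'}\in\Omega$, then $\delta\Lambda(G')>\frac14$, by (b) applied at $G'$. Integrating over $G\notin\mathcal G$ and changing variables to $G'$ gives
$$\int_{\mathcal G^c}|p_1-p_0|\le\varepsilon\,\mathbb E\Big[\big(2q+40a\delta\Lambda(W)\big)\mathbf 1\{\delta\Lambda(W)>\tfrac14\}\Big]\le\varepsilon(2q+10a)\,\mathbb E\big(4\delta\Lambda(W)\big)^a .$$
By (8), this is at most $C_a^q\,\varepsilon x^a$. Since $(\sqrt{p_0}-\sqrt{p_1})^2\le|p_0-p_1|$, the lemma follows. ∎

### B.2 The hard tasks

Suppose that $m+u\le V$, so that $n=m+u$. Fix $a\ge4$ and $\varepsilon\in(0,\frac25]$, and put
$$K=2m+u,\qquad k=\lceil n/52\rceil,\qquad\theta^2=\frac k{2V},\qquad b=\frac1{1-2\varepsilon}.$$
Then $\theta^2\le\min\{\frac1{52},\frac nV\}$, $b\le5$ and $K/k\le104$.

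The feature space is an orthogonal sum of $k$ blocks, each a copy of $\mathbb R^2\oplus\bigoplus_{q=2}^K\mathbb R^{D_q}$. Both priors draw independent Haar orthogonal maps $O_1,\dots,O_k$ of the blocks. Given these maps, an example picks a uniform block $j$ and equals, in that block,
$$z=O_j\big(\theta s,\ b\theta s',\ (2^{-q/2}\nu_q)_{q=2}^K\big).$$
The $\nu_q\sim\mathcal N_q$ are independent of each other and of $(y,j,s,s')$. Note that $\|z\|^2\le26\theta^2+\frac12\le1$.

- **First prior.** Here $s=y$, and $s'$ is an independent uniform sign. Then $d^2=4\theta^2/k=2/V$ and $\Delta^\top z=2\theta^2y/k$. So the task lies in $\mathcal P(0,V)$.
- **Second prior.** Here $s$ is an independent uniform sign, and $s'$ is $y$ flipped independently with probability $\varepsilon$. The Bayes error is $\varepsilon$.

Condition on the block indices of all $K$ examples, which have the same law under both priors. The blocks are then independent. By rotation invariance, the examples in a block are obtained from their Gram matrix by a randomized map that is the same under both priors.

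Consider a block with $q\ge2$ examples. Its Gram matrix is $2^{-q}(W+E_{x,\varepsilon})$ with $x=2^q\theta^2$, plus an independent contribution from the other noise components. By Lemma B.1, the block contributes at most $C_a^q(\varepsilon^2\theta^8+\varepsilon\theta^{2a})$ to $H^2$. A block with fewer than two labeled examples contributes nothing.

Let $q_j$ be the number of examples in block $j$. A union bound over pairs of labeled examples gives
$$\mathbb E\big[C_a^{q_j}\,\mathbf 1\{\text{block $j$ has at least two labeled examples}\}\big]\le\binom{2m}2\Big(\frac{C_a}k\Big)^2\Big(1+\frac{C_a}k\Big)^K\le C_a'\frac{m^2}{k^2}.$$
Summing over the $k$ blocks, the two laws of the data satisfy
$$H^2\le C_a\frac{m^2}n\Big(\varepsilon^2\frac{n^4}{V^4}+\varepsilon\frac{n^a}{V^a}\Big)=\frac{C_a}{\rho^2}\Big(\varepsilon^2+\varepsilon\Big(\frac nV\Big)^{a-4}\Big).\tag{9}$$

### B.3 Lower bounds in Theorems 4.1 and 4.2

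**The case $m+u\le V$.** Take $a=4$ and $\varepsilon=\min\{\frac25,c\rho^2\}$ in (9). For small $c$ we get $H^2\le\frac14$. Hence
$$\mathrm{cert}_{m,u}(0,V)\ge\min\{\tfrac25,\,c\rho^2\}.\tag{10}$$

If $n\le V^{1-\eta}$, take instead $a=4+\lceil1/(2\eta)\rceil$. Then $(n/V)^{a-4}\le V^{-1/2}\le\rho$. The choice $\varepsilon=\min\{\frac25,c_\eta\rho\}$ gives $H^2\le\frac14$, so
$$\mathrm{cert}_{m,u}(0,V)\ge\min\{\tfrac25,\,c_\eta\rho\}.\tag{11}$$

**The case $m+u>V$.** Now $\rho^2=V/m^2$. Compare the prior (1) with the version in which each example is negated independently with probability $\varepsilon$. The latter has Bayes error $\varepsilon$.

Under both priors, unlabeled examples are uniform on $\{\pm e_1,\dots,\pm e_k\}$ and independent of $\tau$. Negating a labeled example does not change the law of the data unless another labeled example has the same index. So the total variation is at most $4m^2\varepsilon/\lfloor2V\rfloor\le4\varepsilon/\rho^2$. Thus (10) holds in this case too.

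**The term $t$.** Let $z\in\{\pm1\}$ equal $y$ with probability $1-\varepsilon$, where $1-2\varepsilon=(1+4t)^{-1/2}$. Then $\tilde V=t$ and $d^2\ge\frac45$, so the task lies in $\mathcal P(t,V)$. Its Bayes error is $\varepsilon\ge t/4$. By validity, $\mathrm{cert}_{m,u}(t,V)\ge t/4$.

Since $\mathcal P(0,V)\subseteq\mathcal P(t,V)$, combining this bound with (10) proves the lower bounds of Theorem 4.1. Combining it with (11) at $u=0$ proves that of Theorem 4.2. ∎

## C Proof of Proposition 4.3

In both parts we reveal the labels of the unlabeled examples, which can only increase total variation. Put $K=2m+u$.

**Part (i).** Let $z=(y/\sqrt{2V},\,s/2)$ with $s\in\{\pm1\}$ and $\mathbb E[s\mid y]=\beta y$. For $\beta=0$, the task lies in $\mathcal P(0,V)$. For $\beta=4/V$, the centroids are $\pm\Delta/2$ and $\Delta^\top z=(y+2s)/V$. So NCC predicts $s$ and has error $(1-\beta)/2\ge\frac25$.

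The $\chi^2$ divergence per example is $16/V^2$. Hence $H^2\le16K/V^2\le\frac14$, and Le Cam's argument applies.

**Part (ii).** Define rational numbers $\alpha_i$ by
$$\sum_{i=0}^{J-1}\alpha_iT^i=\prod_{j=1}^{J-1}\frac{1-16^{-j}T}{1-16^{-j}} .$$
Evaluating at $T=1$, $T=16^j$ and $T=-1$ gives
$$\sum_i\alpha_i=1,\qquad\sum_i\alpha_i16^{ij}=0\quad(1\le j<J),\qquad\sum_i|\alpha_i|\le\tfrac32 .$$
Let $\alpha_i^\pm$ be the positive and negative parts, so that $Z=\sum_i\alpha_i^+\le\frac54$. Choose a positive integer $M$ that makes every $M\alpha_i/(16^iZ)$ an integer.

Define two distributions. The first has $M\alpha_i^+/(16^iZ)$ atoms of mass $16^i/M$ for each $i$, and so at most $M$ atoms in all. The second uses $\alpha_i^-$ in place of $\alpha_i^+$, and its remaining mass $1/Z\ge\frac45$ is nonatomic.

The sums of the $r$th powers of the atom masses agree for $2\le r\le J$. For at most $J$ draws, the probability that they coincide within each cell of a given partition is a product of such sums. By inclusion–exclusion, the pattern of coincidences among at most $J$ draws has the same law under both distributions.

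Take the uniform mixture of $k=\lfloor2V/M\rfloor$ disjoint copies of either distribution. For small $c_J$, the hypothesis forces $V\ge M$, and hence $k\ge V/M$. Some copy receives more than $J$ examples with probability at most $K^{J+1}/k^J\le\frac14$.

To obtain tasks, assign the atoms distinct random coordinates $j$ and independent uniform signs $\tau_j$, and put $z=y\tau_je_j$. Replace the nonatomic part by so many further random coordinates that a repeat among them has probability at most $\frac14$. On these coordinates, let $z=\pm e_j$ with a uniform sign independent of $y$. Use the same ambient dimension for both priors.

Outside the repeat event, the data are generated from the pattern of coincidences in the same way under both priors. So the total variation is at most $\frac12$. The second prior has Bayes error at least $\frac25$. Under the first, there are $N_0\le kM\le2V$ atoms, and the unit vector $w=N_0^{-1/2}\sum_j\tau_je_j$ satisfies $w^\top z=y/\sqrt{N_0}$. Le Cam's argument completes the proof. ∎
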